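# Min Max Generalization with Stationary Policies in Deterministic Environments: Dynamic Programming Loses Only a Constant Factor in the Lipschitz Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min max generalization seeks the best worst-case return over all deterministic Lipschitz environments that agree with a batch of transitions. We study it for discounted returns, deterministic stationary feedback policies, finite action spaces and compact convex state spaces in $\mathbb R^d$. Robust dynamic programming solves only a relaxation, in which the adversary chooses each transition separately. We prove that this adversary is no stronger than one who must commit to a single environment with a Lipschitz constant $6+4\sqrt2$ times larger, whatever the sample, dimension and discount factor. Let $\kappa_d$ be the best such factor in dimension $d$. When the state space is a ball and $\varepsilon>0$ is fixed, we compute a policy and a valid lower bound on its return, in time polynomial in the input size (dimension included) and the effective horizon. Up to a prescribed tolerance, this bound is at least the best worst-case return under Lipschitz bounds multiplied by $(1+\varepsilon)\kappa_d$. Conversely, in every fixed dimension, no polynomial algorithm attains a factor below $\kappa_d$ unless P = NP. We show that $1+\sqrt2\le\kappa_d\le6+4\sqrt2$ and leave the exact value open.

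## 1 Introduction

Batch mode reinforcement learning (RL) derives a controller from a fixed collection of observed transitions. In a continuous state space almost every state is unvisited, so any guarantee must rest on prior knowledge. Fonteneau, Murphy, Wehenkel and Ernst [5] proposed to use bounds on Lipschitz constants, and to maximize the return in the least favorable environment that these bounds and the sample allow.

They reduced the search for that environment to the choice of a trajectory under two families of constraints. The first ties each transition to the sample. The second ties the transitions to one another, because they all come from the same Lipschitz map. This second family prevents the use of dynamic programming. Their CGRL algorithm therefore maximizes a lower bound, which becomes exact as the sample fills the state space. Caution, however, matters most when the sample is sparse. How much of the min max guarantee can be obtained efficiently from an arbitrary sample?

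We answer this question for deterministic stationary feedback policies and discounted returns. We measure the loss of a method by the factor by which one would have to overestimate the Lipschitz bounds to lose as much. There are three results.

- On any compact convex state space, discarding the second family of constraints costs a factor of at most $6+4\sqrt2<12$, for every such policy (Theorem 1).
- On a Euclidean ball of any dimension, the resulting relaxation can be optimized in polynomial time at the cost of a further factor $1+\varepsilon$, for each fixed $\varepsilon>0$ (Theorem 2).
- In every fixed dimension, doing better than the worst-case factor of this relaxation is NP-hard (Theorem 3).

Thus, in terms of worst-case factor and assuming P ≠ NP, no efficient algorithm can profit from the discarded constraints.

Section 2 reviews earlier work. Sections 3 and 4 define the problem and its relaxation. Section 5 treats a given policy, and Section 6 the search for the best one. Sections 7 to 9 contain examples, a discussion and conclusions. The main proofs are in the appendices.

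## 2 Related work

The closest work after [5] is that of Fonteneau, Ernst, Boigelot and Louveaux [3]. They show that the open-loop problem is NP-hard for two stages when the dimension grows. They also give relaxations that improve on CGRL and converge as the sample becomes dense. Lipschitz bounds for feedback policies appear in [4] and, for discounted returns, in [17], where the prior concerns the value function. To our knowledge, none of these bounds has been shown to be within a constant factor of the min max value on every sample. Pessimism over general model classes has statistical guarantees [18], but these do not supply an efficient algorithm.

In robust Markov decision processes, an uncertainty set is called *rectangular* if transitions can be chosen independently at different state-action pairs. Dynamic programming is then exact [9, 12]. Moreover, against a stationary policy, an adversary gains nothing by varying its choices in time [9]. Theorem 1 is an approximate version of this fact for a non-rectangular set. For such sets, policy evaluation is NP-hard in general [19], and exact dynamic programming is essentially unavailable [7]. The efficient evaluation method of [11] has an error that depends on a degree of non-rectangularity of the instance.

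Several techniques below are borrowed. Closing an orbit at a near-return is the idea behind closing lemmas [14]. Our algorithm is a finite abstraction [16]. It is built from geometric grids around the data [8], the perceptron argument [13], and the enumeration of sparse combinations [2]. Turning the gap of a relaxation into a matching hardness result follows the example of [15], although our reduction is different and needs only P ≠ NP.

## 3 Problem statement

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with the Euclidean norm, and let $\mathcal U$ be finite. The dynamics $f:\mathcal X\times\mathcal U\to\mathcal X$ and the reward $\rho:\mathcal X\times\mathcal U\to\mathbb R$ are unknown. They are Lipschitz in the state, with known bounds $L_f>0$ and $L_\rho\ge0$. We are given a sample
$$\mathcal F_n=\{(x^l,u^l,r^l,y^l)\}_{l=1}^n,\qquad y^l=f(x^l,u^l),\quad r^l=\rho(x^l,u^l),$$
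in which each set $I_u=\{l:u^l=u\}$ is nonempty. An *instance* consists of $\mathcal X,\mathcal U,\mathcal F_n,L_f,L_\rho$, a discount factor $\gamma\in(0,1)$ and an initial state $x_0$. We write
$$\delta_u(x)=\min_{l\in I_u}\|x-x^l\|.$$

A *policy* is any map $h:\mathcal X\to\mathcal U$, with no regularity required. For $\kappa\ge1$, an environment $(f',\rho')$ is *$\kappa$-compatible* if it agrees with the sample and has Lipschitz constants at most $\kappa L_f$ and $\kappa L_\rho$. Define
$$W^h_\kappa(x)=\inf_{(f',\rho')\ \kappa\text{-compatible}}\ \sum_{t\ge0}\gamma^t\rho'(z_t,h(z_t)),\qquad W^*_\kappa(x)=\sup_hW^h_\kappa(x),$$
where $z_0=x$ and $z_{t+1}=f'(z_t,h(z_t))$. Both quantities are nonincreasing in $\kappa$. The min max problem is to maximize $W^h_1(x_0)$.

An algorithm *attains the factor $\kappa$ with tolerance $\eta$* if it returns a policy $\hat h$ and a number $B$ such that
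$$W^*_\kappa(x_0)-\eta\ \le\ B\ \le\ W^{\hat h}_1(x_0).\tag{1}$$
The right inequality makes $B$ a valid guarantee on the actual return of $\hat h$. The left one says that, with Lipschitz bounds $\kappa$ times larger, no policy has a guarantee above $B+\eta$.

## 4 Relaxation of the min max problem

Set
$$\Phi_\kappa(x,u)=\{y\in\mathcal X:\ \|y-y^l\|\le\kappa L_f\|x-x^l\|\ \ \forall l\in I_u\},$$
$$\rho_\kappa(x,u)=\max_{l\in I_u}\big(r^l-\kappa L_\rho\|x-x^l\|\big).$$
Every $\kappa$-compatible environment satisfies $f'(x,u)\in\Phi_\kappa(x,u)$ and $\rho'\ge\rho_\kappa$. In particular, $\Phi_\kappa(x,u)$ is nonempty. The following converse plays the role of Theorem 1 of [5].

**Lemma 1.** *Let $(p_i,a_i,q_i)$ be any family in $\mathcal X\times\mathcal U\times\mathcal X$ such that*
$$q_i\in\Phi_\kappa(p_i,a_i),\tag{2}$$
$$\|q_i-q_j\|\le\kappa L_f\|p_i-p_j\|\quad\text{whenever }a_i=a_j.\tag{3}$$
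*Then there is a $\kappa$-compatible environment $(f',\rho_1)$ with $f'(p_i,a_i)=q_i$ for all $i$.*

*Proof.* For each action, the assignments $x^l\mapsto y^l$ and $p_i\mapsto q_i$ define a $\kappa L_f$-Lipschitz map. By Kirszbraun's theorem [10], a Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ extends to $\mathbb R^d$ with the same constant. Compose the extension with the projection onto $\mathcal X$, which is 1-Lipschitz. The function $\rho_1$ is $L_\rho$-Lipschitz and agrees with the sample. ∎

Dropping (3) gives the *rectangular relaxation*
$$R^h_\kappa(x)=\inf\Big\{\sum_{t\ge0}\gamma^t\rho_\kappa(z_t,h(z_t)):\ z_0=x,\ z_{t+1}\in\Phi_\kappa(z_t,h(z_t))\Big\}.$$
This function is bounded and satisfies
$$R^h_\kappa(x)=\rho_\kappa(x,h(x))+\gamma\inf_{y\in\Phi_\kappa(x,h(x))}R^h_\kappa(y).\tag{4}$$
Hence $R^*_\kappa=\sup_hR^h_\kappa$ satisfies
$$R^*_\kappa(x)\le\max_u\Big[\rho_\kappa(x,u)+\gamma\inf_{y\in\Phi_\kappa(x,u)}R^*_\kappa(y)\Big].\tag{5}$$

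## 5 Lower bound on the return of a given policy

### 5.1 Tightness of the bound

Clearly $R^h_1\le W^h_1$. A reverse inequality is not obvious. The minimizer in (4) can be discontinuous in $x$, and smoothing it may send the system to states that are excellent for the controller.

**Theorem 1 (Tightness on every sample).** *For every instance, policy $h$ and state $x$,*
$$W^h_{6+4\sqrt2}(x)\ \le\ R^h_1(x)\ \le\ W^h_1(x).$$
*The first inequality holds even if only environments with reward $\rho_1$ are allowed, so that $L_\rho$ is not inflated.*

The proof is in Appendix A. Since the system is deterministic, the adversary needs to define it along one trajectory only. It chooses each successor optimally in a somewhat enlarged set. While the visited states stay apart, relative to their distance from the sample, (3) holds automatically. At the first near-return, the enlargement ensures that an earlier successor is good enough to be reused, and the trajectory closes into a cycle.

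### 5.2 The price of rectangularity

Let $\kappa_d$ be the infimum of all $\kappa\ge1$ such that $W^h_\kappa(x_0)\le R^h_1(x_0)$ for every instance in $\mathbb R^d$ and every policy $h$. By monotonicity, this inequality holds for every $\kappa>\kappa_d$.

**Proposition 1.** *For every $d\ge1$, $\ 1+\sqrt2\le\kappa_d\le6+4\sqrt2$.*

The upper bound is Theorem 1. The lower bound is proved in Section 7.

## 6 Computing a policy maximizing the lower bound

In this section $\mathcal X$ is the closed unit ball and the input is rational.

### 6.1 A polynomial algorithm

A uniform grid would have size exponential in $d$. The relaxation, however, sees a state only through its distances to the sample, and few such distance profiles are essentially different. For $\zeta>0$, put $\ell_z(x)=(\|x-z\|^2+\zeta^2)^{1/2}$.

**Lemma 2.** *Let $Z\subset\mathcal X$ consist of $N$ rational points, let $\theta,\zeta\in(0,1)$ be rational, and let $\beta=1+\theta$. One can compute a finite set $S\subset\mathcal X\cap\mathbb Q^d$ such that every $x\in\mathcal X$ has some $s\in S$ with*
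$$\beta^{-1}\ell_z(x)\le\ell_z(s)\le\beta\,\ell_z(x)\qquad\forall z\in Z.\tag{6}$$
*The time needed is $(2N)^{O(\theta^{-2}\log(2/\theta))}$ times a polynomial in the encoding length of $Z,\theta,\zeta$.*

Apply the lemma to $Z=\{x_0\}\cup\{x^l,y^l\}_{l}$, and let $s(x)$ be the first element of $S$ that satisfies (6). Let $\bar\ell_z(s)$ be a rational number in $[\ell_z(s),\ell_z(s)+\zeta]$. Define a finite game by
$$\hat r(s,u)=\max_{l\in I_u}\big(r^l-\beta L_\rho\bar\ell_{x^l}(s)\big),$$
$$\Gamma(s,u)=\{s'\in S:\ \ell_{y^l}(s')^2\le\beta^4L_f^2\,\ell_{x^l}(s)^2+\beta^2\zeta^2\ \ \forall l\in I_u\}.$$
With $M=\max_l|r^l|+8L_\rho$, run the value iteration
$$V_0\equiv-\frac M{1-\gamma},\qquad V_{k+1}(s)=\max_u\Big[\hat r(s,u)+\gamma\min_{s'\in\Gamma(s,u)}V_k(s')\Big].$$
Return $B=V_H(s(x_0))$, and let $\hat h(x)$ be the first action attaining the maximum that defines $V_{H+1}(s(x))$.

**Theorem 2 (Guarantee of the algorithm).** *Let $\mathcal X$ be the unit ball, and let $\varepsilon,\eta\in(0,1)$ be rational. For $\theta=\varepsilon/8$ and suitable $H$ and $\zeta$, the algorithm satisfies (1) with $\kappa=(1+\varepsilon)\kappa_d$. Its running time is $(2n)^{O(\varepsilon^{-2}\log(2/\varepsilon))}$ times a polynomial in $1/(1-\gamma)$ and the encoding length of the instance, $\varepsilon$ and $\eta$. This polynomial does not depend on $d$.*

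Lemma 2 and Theorem 2 are proved in Appendix B. The algorithm does not need to know $\kappa_d$, and no condition such as $\gamma L_f<1$ is required.

### 6.2 Optimality of the factor

**Theorem 3 (Optimality among polynomial algorithms).** *Fix $d\ge1$ and $\kappa\in[1,\kappa_d)$. There is $\eta>0$ for which each of the following tasks is NP-hard:*

1. *computing $B$ such that $W^*_\kappa(x_0)-\eta\le B\le W^*_1(x_0)$;*
2. *computing a policy $h$, evaluable in polynomial time at rational states, such that $W^h_1(x_0)\ge W^*_\kappa(x_0)-\eta$.*

*This holds for instances on the unit ball of $\mathbb R^d$ with three actions and with $1/(1-\gamma)$ polynomial in the input size.*

The proof is in Appendix C. It starts from any instance on which the relaxation loses more than $\kappa$. A copy of a directed graph is attached to each uncertain transition of that instance. A stationary policy can force the adversary to choose this transition, and then continue, only by routing two disjoint paths through the copy.

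## 7 Illustration

**The relaxation is not exact.** Let $\lambda=1+\sqrt2$, so that $\lambda(\lambda-1)=\lambda+1$. Take the segment $\mathcal X=[0,20]$, with $L_f=1$, $L_\rho=0$, $\gamma=1/2$ and $x_0=1$. There are four actions $a,b,c,g$, and the sample is
$$(0,a,1,10),\quad(9,b,1,\lambda),\quad(10+\lambda,c,0,10+\lambda),\quad(0,g,16,0).$$
Let $h$ play $a$ at $1$ and $\lambda$, $b$ at $9$, $c$ at $10+\lambda$, and $g$ elsewhere. The relaxation allows the trajectory $1,9,\lambda,10+\lambda,10+\lambda,\dots$, so $R^h_1(1)\le7/4$.

Now let $f'$ be $\kappa$-compatible with $\kappa<\lambda$. Then $|f'(1,a)-10|<\lambda$, so either $g$ is played at time 1 or $f'(1,a)=9$. In the second case the next state is $\lambda$, and $|f'(\lambda,a)-9|<\lambda+1$. The trajectory then either plays $g$ at time 3 or cycles with reward 1 forever. In every case the return is at least 2. A segment embeds in $\mathbb R^d$, so this completes the proof of Proposition 1.

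**The CGRL bound has no constant factor.** Take $\mathcal X=[-1,1]$, one action, $f\equiv0$, $\rho\equiv0$, $L_f=2$ and $L_\rho=1$. Sample at the odd multiples of $\alpha=1/(2k)$. From $x_0=0$, the $T$-stage bound of [5] is at most $-(2^T-1)\alpha$. Yet every $\kappa$-compatible environment pays at least $-\kappa\alpha$ per stage.

## 8 Discussion

Multiplying $L_f$ by 12 in the CGRL formula would have an effect exponential in the horizon. For the min max value, inflation acts instead on the size of a one-step disturbance of the true system. Let $D^h_c(x)$ be defined like $R^h_1(x)$, but over the sequences in $\mathcal X$ that satisfy
$$\|z_{t+1}-f(z_t,h(z_t))\|\le c\,L_f\,\delta_{h(z_t)}(z_t).$$

**Corollary 1.** *If the prior is loose, in the sense that the true dynamics $f$ is $(L_f/24)$-Lipschitz, then $D^h_2\le W^h_1\le D^h_{1/24}$ for every policy $h$.*

*Proof.* The set $\Phi_1(x,u)$ lies within $2L_f\delta_u(x)$ of $f(x,u)$, which gives the first inequality. Any $y\in\mathcal X$ within $L_f\delta_u(x)/24$ of $f(x,u)$ satisfies $\|y-y^l\|\le(L_f/12)\|x-x^l\|$ for $l\in I_u$. Apply Theorem 1, with reward $\rho_1$, to the instance in which $L_f$ is replaced by $L_f/12$. ∎

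The tightness theorem of [5] is one-sided and involves the largest hole in the sample. Corollary 1 is two-sided and involves only the holes that the trajectories meet.

Stationarity cannot be removed from Theorem 1. Take $\mathcal X=[-1,1]$, $x_0=0$, $L_\rho=1$ and $L_f=L$ large. Give an action $a$ the single transition $(1/L,a,0,0)$. Give two actions $b_\pm$ samples that are $L^{-3}$-dense, with next state $0$ and reward $\pm x$. For the four-stage sequence $a,b_+,a,b_-$, the relaxation allows the states $0,-1,0,1$, with return at most $-\gamma-\gamma^3$. In a $\kappa$-compatible environment, the second and fourth states differ by at most $\kappa^2/L$. The return is then at least $-\gamma+\gamma^3-o(1)$ as $L\to\infty$. So no constant factor works for open-loop sequences.

We make no claim for randomized or history-dependent policies. Also, the exponent in Theorem 2 is large, and the hard instances of Theorem 3 have Lipschitz bounds that grow with the input.

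## 9 Conclusions

For deterministic stationary policies and discounted returns on convex state spaces, the constraints that obstruct dynamic programming in min max generalization are worth only a constant factor in the Lipschitz bounds. On balls of each fixed dimension, and unless P = NP, the same constant is the threshold of polynomial-time approximation. The exact value of $\kappa_d$ remains open, as does the question of whether it depends on $d$.

## A Proof of Theorem 1

Only the first inequality needs proof. Fix $h$, $x$ and $\epsilon>0$. Put $V=R^h_1$ and $\lambda=1+\sqrt2$, so that $2\lambda^2=6+4\sqrt2$. Write $\delta(z)=\delta_{h(z)}(z)$ and $\Phi_\mu(z)=\Phi_\mu(z,h(z))$. Call two states $a,c$ *neighbors* if
$$h(a)=h(c)\quad\text{and}\quad\|a-c\|\le\sqrt2\,\min\{\delta(a),\delta(c)\}.$$

**Three estimates.** If $a,c$ are neighbors, then $\|a-x^l\|\le\lambda\|c-x^l\|$ for all $l\in I_{h(c)}$. Hence
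$$\Phi_\mu(a)\subset\Phi_{\lambda\mu}(c).\tag{7}$$
Next let $h(a)=h(c)$, $a'\in\Phi_\lambda(a)$ and $c'\in\Phi_\lambda(c)$. Choose $l\in I_{h(c)}$ with $\|c-x^l\|=\delta(c)$. The triangle inequality through $y^l$ gives
$$\|a'-c'\|\le\lambda L_f\big(\|a-c\|+2\delta(c)\big).\tag{8}$$
The same holds with $\delta(a)$ in place of $\delta(c)$. If $a,c$ are not neighbors, then $2\min\{\delta(a),\delta(c)\}<\sqrt2\|a-c\|$, and so
$$\|a'-c'\|\le\lambda^2L_f\|a-c\|.\tag{9}$$

**Construction.** Start from $z_0=x$. If $z_t$ is not a neighbor of any earlier state, choose $z_t'\in\Phi_\lambda(z_t)$ with
$$V(z_t')\le\inf_{\Phi_\lambda(z_t)}V+\epsilon,$$
and continue from $z_{t+1}=z_t'$. Otherwise put $a=z_t$, let $c$ be a closest one among its earlier neighbors, set $a'=c'$, and stop. The construction may also run forever.

Every constructed state $z$ satisfies
$$V(z')\le\inf_{\Phi_1(z)}V+\epsilon\qquad\text{and}\qquad z'\in\Phi_{\lambda^2}(z).\tag{10}$$
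This is clear before the stopping step. For $a$, it follows from (7), which gives $\Phi_1(a)\subset\Phi_\lambda(c)\subset\Phi_{\lambda^2}(a)$.

**Verification of (3) with $\kappa=2\lambda^2$.** Pairs of states constructed before the stopping step are covered by (9). The pair $a,c$ has equal successors. Consider $a$ and an earlier state $e\ne c$ with the same action.

- Suppose that $\|a-c\|\le\|a-e\|$. Then $\|c-e\|\le2\|a-e\|$. Applying (9) to $c,e$ gives $\|a'-e'\|\le2\lambda^2L_f\|a-e\|$.
- Suppose that $\|a-e\|<\|a-c\|$. By the choice of $c$, the state $e$ is not a neighbor of $a$. Since $\|a-e\|<\sqrt2\,\delta(a)$, this forces $\sqrt2\,\delta(e)<\|a-e\|$. Therefore
$$\|a-c\|\le\sqrt2\,\delta(a)\le\sqrt2\big(\delta(e)+\|a-e\|\big)\le\lambda\|a-e\|.$$
Applying (8) to $c,e$ gives
$$\|a'-e'\|\le\lambda L_f\big(\|c-e\|+2\delta(e)\big)\le\lambda(\lambda+1+\sqrt2)L_f\|a-e\|=2\lambda^2L_f\|a-e\|.$$

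**Conclusion.** Lemma 1 provides a $2\lambda^2$-compatible environment $(f',\rho_1)$ with $f'(z,h(z))=z'$ at all constructed states. The trajectory of $h$ from $x$ stays among these states. By (4) and (10), each of its steps satisfies
$$\rho_1(z,h(z))\le V(z)-\gamma V(z')+\epsilon.$$
Since $V$ is bounded, summing with weights $\gamma^t$ bounds the return by $V(x)+\epsilon/(1-\gamma)$. Let $\epsilon\to0$. ∎

## B Proof of Theorem 2

### Proof of Lemma 2

Put $\omega=\theta/50$. For $c\in Z$, let $A_c$ be the set of unit vectors $(z-c)/\|z-c\|$ with $z\in Z\cup\{0\}$ and $z\ne c$. It has at most $N$ elements. We first build a set $E_c$ of unit vectors such that every unit vector $v$ has some $v'\in E_c$ with
$$|\langle v-v',a\rangle|\le3\omega\qquad\forall a\in A_c.\tag{11}$$

*Case $d\le8\omega^{-2}\ln(2N)$.* Normalize the nonzero points of $(\omega/\sqrt d)\mathbb Z^d$ of norm at most 2. This gives an $\omega$-net of the sphere with $O(1/\omega)^d$ points.

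*Case $d>8\omega^{-2}\ln(2N)$.* For uniform $g\in\{\pm d^{-1/2}\}^d$, Hoeffding's inequality gives $\Pr(|\langle g,a\rangle|>\omega)\le2(2N)^{-4}$. So some such $g$ has $|\langle g,a\rangle|\le\omega$ for all $a\in A_c$. The method of conditional expectations [1], applied to the exponential moments, finds one in polynomial time.

Given $v$, start from $w=0$. While some $a\in\pm A_c$ has $\langle v-w,a\rangle>\omega$, replace $w$ by the projection of $w+\omega a$ onto the unit ball. Each update decreases $\|v-w\|^2$ by at least $\omega^2$, so there are at most $\omega^{-2}$ updates. Let $t\in[0,2]$ be the largest number for which $v'=w+tg$ is a unit vector. Then (11) holds. The vector $v'$ depends only on the list of updates. We obtain $E_c$ by enumerating all lists, of which there are at most $(2N+1)^{\omega^{-2}}$.

Now form the points $c+\delta'v'$, where $c\in Z$, $v'\in E_c$, and $\delta'$ ranges over the numbers $2(1-\omega)^j$, $j\ge0$, that are at least $(1-\omega)\omega\zeta$. Project each point onto $\mathcal X$, and round it to a rational point of $\mathcal X$ within $\omega\zeta$. Polynomially many bits of precision suffice for this. Let $S$ consist of these points and $Z$.

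Since $|\ell_z(s)-\ell_z(x)|\le\big|\|s-z\|-\|x-z\|\big|$, inequality (6) will follow from
$$\big|\|s-z\|-\|x-z\|\big|\le\tfrac\theta2\max\{\|x-z\|,\zeta\}\qquad\forall z\in Z.\tag{12}$$
Let $c\in Z$ be closest to $x$, and put $\delta=\|x-c\|\le2$. If $\delta\le\omega\zeta$, take $s=c$. Otherwise write $x=c+\delta v$. Choose $v'$ as in (11) and a grid value $\delta'\in[(1-\omega)\delta,\delta]$, and put $s^\circ=c+\delta'v'$. Expanding squares gives, for $z\in Z\cup\{0\}$,
$$\big|\|s^\circ-z\|^2-\|x-z\|^2\big|\le2\omega\delta^2+8\omega\delta\|z-c\|.$$
For $z\in Z$ we have $\delta\le\|x-z\|$ and $\|z-c\|\le2\|x-z\|$. Hence $\big|\|s^\circ-z\|-\|x-z\|\big|\le18\omega\|x-z\|$. For $z=0$ we get $\|s^\circ\|^2\le1+12\omega\delta$, so the projection moves $s^\circ$ by at most $6\omega\delta$. Rounding adds at most $\omega\zeta$. As $25\omega=\theta/2$, this proves (12). ∎

### Validity of the bound

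Let $s=s(x)$. By (6), $\|x-x^l\|\le\beta\ell_{x^l}(s)$, so $\hat r(s,u)\le\rho_1(x,u)$. If $y\in\Phi_1(x,u)$, then for $l\in I_u$,
$$\ell_{y^l}(s(y))^2\le\beta^2\big(L_f^2\|x-x^l\|^2+\zeta^2\big)\le\beta^4L_f^2\,\ell_{x^l}(s)^2+\beta^2\zeta^2.$$
Thus $s(y)\in\Gamma(s,u)$. The same calculation with $x=s$ shows that $\Gamma(s,u)$ is nonempty for every $s\in S$.

Since $|\hat r|\le M$, we have $V_1\ge V_0$, and so $V_{H+1}\ge V_H$. For $y\in\Phi_1(x,\hat h(x))$, it follows that
$$V_H(s(x))\le\rho_1(x,\hat h(x))+\gamma V_H(s(y)).$$
Summing along trajectories gives $B\le R^{\hat h}_1(x_0)\le W^{\hat h}_1(x_0)$.

### Tightness of the bound

Put $\mu=\beta^3<1+\varepsilon$ and $A=1+3(\beta^2L_f+\beta)/\theta$. We prove by induction on $k$ that, for all $x\in\mathcal X$ and $s\in S$,
$$R^*_\mu(x)-V_k(s)\le\frac{2M\gamma^k}{1-\gamma}+4L_\rho\,kA^k\big(\|x-s\|+\zeta\big).\tag{13}$$
The case $k=0$ holds because $|\rho_\mu|\le M$.

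For the induction step, put $e=\|x-s\|+\zeta$. Let $u$ attain the maximum in (5) for $\kappa=\mu$, and let $s'$ minimize $V_k$ over $\Gamma(s,u)$. Since $\ell_{x^l}(s)\le\|x-x^l\|+e$, we have
$$\rho_\mu(x,u)-\hat r(s,u)\le4L_\rho e.$$
With $w=(\beta^2L_f+\beta)e$, we also have
$$\|s'-y^l\|\le\beta^2L_f\|x-x^l\|+w\qquad\forall l\in I_u.$$

- If $w\le\theta\beta^2L_f\delta_u(x)$, then $s'\in\Phi_\mu(x,u)$. Take $y=s'$.
- Otherwise take any $y\in\Phi_1(x,u)$. Using the index $l$ that attains $\delta_u(x)$, we get $\|y-s'\|\le2\beta^2L_f\delta_u(x)+w\le3w/\theta$.

In both cases $y\in\Phi_\mu(x,u)$ and $\|y-s'\|+\zeta\le Ae$. By (5),
$$R^*_\mu(x)-V_{k+1}(s)\le4L_\rho e+\gamma\big(R^*_\mu(y)-V_k(s')\big),$$
and (13) follows for $k+1$.

Since $x_0\in Z$, (6) gives $\|x_0-s(x_0)\|\le2\zeta$. Choose $H$ with $2M\gamma^H/(1-\gamma)\le\eta/2$, and then $\zeta\in(0,1)$ with $12L_\rho HA^H\zeta\le\eta/2$. Both $H$ and $\log(1/\zeta)$ can be taken polynomial, which gives the stated running time. By (13), $B\ge R^*_\mu(x_0)-\eta$.

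Finally, apply the definition of $\kappa_d$ to the instance with bounds $\mu L_f$ and $\mu L_\rho$, using the factor $(1+\varepsilon)\kappa_d/\mu>\kappa_d$. This gives $R^*_\mu(x_0)\ge W^*_{(1+\varepsilon)\kappa_d}(x_0)$. ∎

## C Proof of Theorem 3

### C.1 A finite witness of the gap

A *gadget* consists of the following finite rational data:

- a set $P\subset\mathbb Q^d$ with a distinguished point $p_0$, and a partial map $\sigma:P\to P$;
- a label $a(p)$ and a reward $r(p)\in[0,1]$ for each $p\in P$;
- numbers $\gamma_0\in(0,1)$ and $L_0>0$;
- triples $(x^l,u^l,y^l)$, at least one for each label, with $\|y^l-y^k\|\le L_0\|x^l-x^k\|$ whenever $u^l=u^k$.

A set of pairs in $P\times P$ is *$\mu$-consistent* if all its members $(p,q),(p',q')$ satisfy
$$\begin{aligned}\|q-y^l\|&\le\mu L_0\|p-x^l\|&&\text{when }u^l=a(p),\\ \|q-q'\|&\le\mu L_0\|p-p'\|&&\text{when }a(p)=a(p').\end{aligned}\tag{14}$$
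An *itinerary* is a finite or infinite sequence $p_0,p_1,\dots$ in $P$. Its *value* is $\sum_{k\ge0}\gamma_0^kr_k$, where $r_k=r(p_k)$ while the sequence lasts and $r_k=1$ afterwards. It is $\mu$-consistent if its set of consecutive pairs is. The *nominal* itinerary iterates $\sigma$ for as long as possible. Let $v_0$ be its value.

**Lemma 3.** *If $1\le\kappa<\kappa_d$, there are a gadget and $\Delta>0$ such that each single pair $(p,\sigma(p))$ is 1-consistent, and every $\kappa$-consistent itinerary has value at least $v_0+\Delta$.*

*Proof.* Pick $\kappa'\in(\kappa,\kappa_d)$, and an instance and policy with $W^h_{\kappa'}(x_0)>R^h_1(x_0)$. After an affine change of rewards, $0\le\rho_1\le1$. Call the gap $4\Delta$ and the discount factor $\gamma_0$.

For each $x$, choose $\sigma(x)\in\Phi_1(x,h(x))$ attaining the infimum in (4) to within $(1-\gamma_0)\Delta$. The $\sigma$-orbit of $p_0=x_0$ then has return at most $R^h_1(x_0)+\Delta$. Let $P$ be the set of its first $m+1$ terms, and restrict $\sigma$ to the first $m$. Put $a=h$ and $r(p)=\rho_1(p,h(p))$, and keep the triples of the sample. For large $m$, the nominal value is at most $R^h_1(x_0)+2\Delta$.

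With $L_0=L_f$, Lemma 1 shows that any $\kappa'$-consistent itinerary begins a trajectory of $h$ in a $\kappa'$-compatible environment with reward $\rho_1\le1$. Its value is therefore at least $R^h_1(x_0)+4\Delta$.

It remains to make the data rational. Choose $t>1$ with $\kappa t^5\le\kappa'$. Move the finitely many points to rational ones, preserving coincidences and changing distances by factors in $[1/t,t]$. Take a rational $L_0\in[t^2L_f,t^3L_f]$. The inequalities with factor 1 are preserved, and $\kappa$-consistency for the new data implies $\kappa'$-consistency for the old. Finally, round $r$ and $\gamma_0$ so finely that all values change by at most $\Delta/2$. ∎

Fix such a gadget, dilated so that distinct points of $P$ are at distance at least 2. There are finitely many inequalities (14) with $\mu=\kappa$. We can therefore fix a rational $\tau\in(0,1/10)$ such that any of them that holds with additive error $3\tau$ holds exactly. Below, constants depend only on $d$, $\kappa$ and the gadget.

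### C.2 The reduction

Given a directed graph $G$ with distinct vertices $s_1,t_1,s_2,t_2$, it is NP-complete to decide whether there are vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ [6]. We may assume that no arc leaves $t_1$ or $t_2$. Replacing outgoing arcs by binary trees, we may also assume that out-degrees are at most 2.

**A control graph.** Create a sink $\bot$. For each $q\in P$, create a *landing vertex* $q$, a *reward vertex* $e_q$, and a *delay line*, which is a path of $K$ further vertices leading to $e_q$. For each $p$ in the domain of $\sigma$, create a *test vertex* $\tilde p$ and a copy $G_p$ of $G$, with terminals $s_i(p),t_i(p)$. Add the arcs
$$e_p\to s_1(p),\qquad t_1(p)\to\tilde p.$$
If $p^1,\dots,p^j$ are the preimages of $q$ under $\sigma$, add
$$q\to s_2(p^1),\qquad t_2(p^i)\to s_2(p^{i+1})\ \ (i<j),\qquad t_2(p^j)\to\text{the delay line of }q.$$
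If $j=0$, join $q$ directly to its delay line.

Put $b(e_p)=r(p)$ if $\sigma(p)$ is defined, and $b(e_p)=r(p)+\gamma_0/(1-\gamma_0)$ otherwise. Put $b=0$ at all other vertices.

**The discount factor.** Let $K'$ be the number of vertices outside the delay lines. Take $K$ to be a large constant multiple of $K'$, and $\gamma=1-c/K$ for a rational constant $c$ close to $\ln(1/\gamma_0)$. This makes $\gamma^j$ as close to $\gamma_0$ as we wish for $K\le j\le K+K'$. We can thus ensure that $\gamma^{K'}\ge1/2$, and that
$$\sum_k|\gamma^{T_k}-\gamma_0^k|\le(1-\gamma_0)\Delta/10\tag{15}$$
whenever $0=T_0<T_1<\cdots$ has all its gaps in $[K,K+K']$.

**The states.** Let $C$ bound the norms of all gadget points. Let $Y$ be the ball about the origin of radius $C+\kappa(2CL_0+1)$. Place each landing vertex $q$ at the point $q$. Place the other non-test vertices, and one extra point $c_u$ for each label $u$, at distinct even integers on the first axis, at distance at least 2 from $Y$. Call all these points *sites*. They are pairwise at distance at least 2.

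Let $\mathcal X$ be a ball about the origin, of polynomial integer radius $\Lambda$, containing $Y$ and the unit balls around the sites. A final rescaling turns it into the unit ball. For an integer $L$ chosen below, place
$$\tilde p=c_{a(p)}+\frac{L_0}L\,p,\qquad\tilde x^l=c_{u^l}+\frac{L_0}L\,x^l.$$
The initial state is $e_{p_0}$.

**Actions 1 and 2.** For a site $v$, let $N_i(v)$ be its $i$-th out-neighbor, or $\bot$ if there is none. In particular $N_i(c_u)=\bot$, and we put $b(c_u)=0$. Fix a Lipschitz function $\psi:\mathbb R^d\to[0,1]$ that equals 1 for $\|x\|\le\tau$, equals 0 for $\|x\|\ge2\tau$, and is affine in $\|x\|^2$ in between. With $M_0=2/(1-\gamma_0)$ and sums taken over sites, define for $i=1,2$
$$f(x,i)=\bot+\sum_v\psi(x-v)\,(N_i(v)-\bot),$$
$$\rho(x,i)=M_0+\sum_v\psi(2(x-v))\,(b(v)-M_0).$$
This reward is nonnegative. It equals $b(v)$ within $\tau/2$ of $v$, and $M_0$ at distance at least $\tau$ from all sites. Let $L_\rho$ be a constant rational bound on its Lipschitz constant.

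Set $L_f=L$, where $L\ge2\Lambda$ is large enough that $f(\cdot,i)$ is $L$-Lipschitz and $CL_0/L\le\tau/2$. Put $\xi=\tau/(2\kappa L)$. Sample both actions on a rational $\xi/((\kappa+1)L)$-dense subset of $\mathcal X$.

**Action 3.** Its sample consists of the transitions $(\tilde x^l,3,0,y^l)$. They obey the bound $L$. For equal labels this follows from the scaling. For different labels it follows from $L\ge2\Lambda$, which makes the Lipschitz condition automatic for points at distance at least 1.

**Errors.** Every $\kappa$-compatible environment satisfies $\|f'-f\|\le\xi$ and $|\rho'-\rho|=O(1/L)$ for actions 1 and 2. Within $\xi$ of a test vertex, its reward for action 3 is $O(1/L)$ in absolute value. Enlarge $L$ so that these reward errors, divided by $1-\gamma$, are at most $\Delta/10$. Then $L$ is still polynomial in $|G|$. Since $d$ is fixed, so is the whole instance.

### C.3 If the disjoint paths exist

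Consider the following policy $h$. Within $\tau$ of a non-test vertex, it follows the control graph, using the two disjoint paths in every copy of $G$. Within $\xi$ of a test vertex, it plays action 3. Wherever this leaves the action unspecified, it plays action 1.

Fix a $\kappa$-compatible environment. From within $\tau$ of a non-test vertex, the next state is within $\xi$ of the intended successor. So if $\sigma(p)$ is defined, a passage near $e_p$ leads to within $\xi$ of $\tilde p$, where action 3 is played. Any sample of label $a(p)$ shows that the next state lies in $Y$. There are two cases.

- This state is within $\tau$ of some $q\in P$. The trajectory then proceeds to $e_q$, between $K$ and $K+K'$ steps after $e_p$.
- It is farther than $\tau$ from all sites. The reward $M_0$ is then collected, up to the error above, at most $K'$ steps after $e_p$.

Record the reward vertices met until the second case occurs or $\sigma$ is undefined. This gives an itinerary. For two of its pairs with equal labels,
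$$\|q-q'\|\le2\tau+\kappa L\big(\|\tilde p-\tilde p'\|+2\xi\big)=\kappa L_0\|p-p'\|+3\tau.$$
Likewise $\|q-y^l\|\le\kappa L_0\|p-x^l\|+3\tau$ when $u^l=a(p)$. By the choice of $\tau$, the itinerary is $\kappa$-consistent, so its value is at least $v_0+\Delta$.

If the itinerary is finite, its tail is paid either by $b$ or by the reward $M_0$, because $\gamma^{K'}M_0\ge\gamma_0/(1-\gamma_0)$. All other rewards are nonnegative up to the errors above. Those errors and (15) each cost at most $\Delta/10$. Hence
$$W^*_\kappa(e_{p_0})\ge v_0+0.8\,\Delta.\tag{16}$$

### C.4 If a policy does not exhibit disjoint paths

A policy $h$ gives each non-test vertex $v$ one successor: $N_{h(v)}(v)$ if $h(v)\in\{1,2\}$, and $\bot$ otherwise. Say that $h$ *solves* $G$ if, in some copy $G_p$, these successors form disjoint paths from $s_1(p)$ to $t_1(p)$ and from $s_2(p)$ to $t_2(p)$. We claim that
$$h\text{ does not solve }G\quad\Longrightarrow\quad W^h_1(e_{p_0})\le v_0+0.1\,\Delta.\tag{17}$$

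We construct a 1-compatible environment. Use $f$ and $\rho$ for actions 1 and 2. Let action 3 have reward 0 and send every non-test vertex to $\bot$. Follow $h$ from $e_{p_0}$. If it reaches a test vertex, let $\tilde p$ be the first one, and put $q=\sigma(p)$. Let action 3 send to $q$ every test vertex $\tilde p'$ with $\sigma(p')=q$.

These assignments satisfy (2) and (3) with $\kappa=1$. Indeed, each pair $(p',q)$ is 1-consistent, the assigned test vertices share one image, and all other relevant pairs of points are at distance at least 1. Lemma 1 extends the dynamics of action 3 to $\mathcal X$.

No reward vertex is visited after $\tilde p$. To see this, note that the trajectory remains among $q$, the copies and test vertices of the preimages of $q$, and $\bot$, unless it enters the delay line of $q$. To enter that line, it must cross $G_p$ from $s_2(p)$ to $t_2(p)$. But it has already crossed $G_p$ from $s_1(p)$ or $s_2(p)$ to $t_1(p)$. Each vertex has a single successor, so two crossings with different exits are disjoint. The earlier crossing would thus start at $s_1(p)$, and $h$ would solve $G$.

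Before any test vertex is reached, the reward vertices visited form an initial part of the nominal itinerary. No vertex repeats between two consecutive visits, since a repetition would trap the trajectory in a cycle. The gaps therefore lie in $[K,K+K']$. All other rewards are zero, and (15) gives (17).

### C.5 Conclusion

Take $\eta=\Delta/2$. If the disjoint paths exist, (16) shows that a solution of task 1 has $B\ge v_0+0.3\Delta$. If they do not, (17) gives $B\le v_0+0.1\Delta$. Comparing $B$ with a fixed rational threshold decides the instance.

For task 2, if the paths exist, then the returned policy has $W^h_1(e_{p_0})\ge v_0+0.3\Delta$, so it solves $G$ by (17). If they do not, no policy solves $G$. Whether $h$ solves $G$ is checked in polynomial time by evaluating it at the vertices. ∎
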